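# Quadratic-exponential control of stable linear quantum plants with accessible outputs: a minimax equivalence below the open-loop risk threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimisation of the quadratic-exponential functional (QEF) over causal coherent controllers, linear or not, for a stable and controllable open quantum harmonic oscillator driven by vacuum or thermal fields. The controller has access to all output fields, its memory and bandwidth are unrestricted, and it may depend on the time horizon $T$. The risk sensitivity parameter $\theta$ is assumed to lie below the classical $\mathcal H_\infty$ threshold of the uncontrolled plant. We prove that the optimal logarithm of the QEF is within $O(\sqrt T)$ of the value of the minimax control problem with a quantum relative entropy penalty. Thus the classical duality, which can fail for an individual quantum controller, is restored at the level of optimal growth rates. Both values are within the same error of a convex-concave game between linear controllers and Gaussian states. For vacuum fields, the optimal QEF rate is exactly $\theta/2$ times the optimal mean square cost and is given by a finite-dimensional semidefinite program. In that case, linear controllers cannot attain the optimal rate if the actuator is sufficiently weak and the open-loop cost has a nonzero variance rate.

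*AMS Subject Classification:* 81Q93, 81S25, 81S22, 93E20, 93B35, 94A17, 47A63.

## 1. Introduction

Classical risk-sensitive control [8, 21] owes much of its importance to a variational identity. The logarithm of an exponential moment of a cost equals the largest mean value of that cost over all noise distributions, penalised by their relative entropy. Minimising the exponential moment therefore solves a minimax robust control problem [5, 12]. For linear plants with Gaussian noise and quadratic costs, both problems are solved by linear controllers.

Quantum risk-sensitive control was first formulated with time-ordered exponentials [9]. The quadratic-exponential functional (QEF) of [18] uses the ordinary exponential of an integrated quadratic cost instead. Vladimirov, Petersen and James [20] computed it for Gaussian quantum processes through a quantum Karhunen-Loeve expansion and obtained a frequency-domain formula for its growth rate. Following [19, 24], they also bounded the worst-case mean square cost under relative entropy uncertainty in terms of the QEF. That bound comes from the Golden-Thompson inequality, and it is pointed out in [20, Sec. 11] that equality need not be attainable. Indeed, for an observable $H$ and a nominal state $\rho$, the exact penalised worst case is $\ln\mathrm{Tr}\,e^{\ln\rho+H}$ rather than $\ln\mathrm{Tr}(\rho e^H)$; see [4, 10, 13].

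Work on QEF synthesis has produced first-order optimality conditions for linear measurement-based controllers [15] and linear coherent controllers [17], together with a state-space evaluation of the cost [16]. These results leave three questions unanswered. What is the optimal value? Do linear controllers attain it? Does minimising the QEF solve the minimax problem which motivates it?

The present paper addresses these questions for controllers that have access to all the fields emitted by the plant. Let $V_T^{\rm rs}$ be the optimal logarithm of the QEF over the horizon $T$, and let $V_T^{\rm mm}$ be the value of the relative entropy minimax problem. Let $V_T^{\rm lg}$ be the value of the same game restricted to linear controllers and Gaussian states. For a stable controllable plant with vacuum or thermal inputs, and for every risk sensitivity parameter $\theta$ below the open-loop threshold (2.6), Theorem 7.1 states that

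$$V_T^{\rm lg}\leqslant V_T^{\rm mm}\leqslant V_T^{\rm rs}\leqslant V_T^{\rm lg}+C\sqrt T .$$

For vacuum inputs, which are the setting of [15, 16, 17], it follows that the optimal QEF rate is linear in $\theta$ on this range. Its slope is found from a semidefinite program (Theorem 8.1). For weak actuators and a nonzero open-loop variance rate, linear controllers stay a positive distance above the optimum (Theorem 8.2).

The mechanism is that the operator exponential is not monotone. For example, if $q=a+a^\dagger$ is a quadrature of a vacuum mode, then for each $\varepsilon>0$ there is a constant $c$ such that $q^2\leqslant 1+\varepsilon+ca^\dagger a$. The right-hand side has the vacuum as an eigenvector. Adding a nonnegative operator with mean $\varepsilon$ has therefore removed all fluctuations of the cost. We construct a similar majorant for the whole accumulated cost. The controller then adds the difference to its own effort, using high-frequency pulses to which the plant hardly responds.

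Several tools are borrowed. The majorant adapts the pinching argument of [6, 7, 14], modified so that its price does not depend on the number of modes. The splitting of a positive banded operator is a special case of the decompositions in [1]. We use the entropy extremality of Gaussian states [23], and the semidefinite program is a coherent relative of the one for measurement-based feedback in [22].

Section 2 describes the control problems, and Section 3 reduces the minimax problem from below to a linear-Gaussian game. Section 4 constructs the majorant. Sections 5 and 6 make the accumulated cost available to the controller. Section 7 proves the equivalence, Section 8 treats vacuum inputs, and Section 9 concludes. Appendix A contains the estimates for exponential moments.

## 2. Plants and Controllers Being Considered

Let $W$ be a quantum Wiener process on the real line, with an even number $m$ of components and the Ito matrix $\Sigma_0+iJ$, where

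$$J:=I_{m/2}\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \Sigma_0:=\mathrm{diag}(\nu_1,\dots,\nu_{m/2})\otimes I_2 .$$

The channel $g$ is either a vacuum channel, with $\nu_g=1$, or a thermal channel, with $\nu_g=\coth(\beta_g/2)>1$. For $f\in\mathcal H:=L^2(\mathbb R,\mathbb R^m)$, we write $W(f):=\int f^{\rm T}dW$.

The controller owns an ancilla in the vacuum state, whose one-particle space $\mathfrak a$ is separable and infinite-dimensional. For $r\in\mathfrak a$, put $\omega(r):=a(r)+a(r)^\dagger$. Operators of the form $W(f)+\omega(r)$ are called *linear variables*.

All of these act on a Fock space $\mathfrak F$ with vacuum vector $\Omega$, in which every thermal channel is purified by a mirror channel [2]. The Weyl operators of linear variables generate a von Neumann algebra $\mathfrak M$. Those with $f$ supported in $(-\infty,t]$ generate $\mathfrak M_t$, and the commutant of $\mathfrak M_t$ is also generated by Weyl operators. The vector $\Omega$ defines the nominal state $\rho$ on $\mathfrak M$ and the expectation $\mathbf E$. The common domain $\mathfrak D$ of all powers of the number operator of $\mathfrak F$ is invariant under linear variables and Weyl operators.

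The plant has $n$ self-adjoint variables, governed by

$$dx=(Ax+Eu)\,dt+B\,dW,\qquad A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0. \tag{2.1}$$

Here, the matrices are real, and $\Theta$ is antisymmetric and nonsingular. We assume throughout that

$$A\ \text{is Hurwitz and}\ (A,E)\ \text{is controllable}. \tag{2.2}$$

The pair $(A,B)$ is then also controllable, because $\Theta=\int_0^\infty e^{tA}BJB^{\rm T}e^{tA^{\rm T}}dt$ is nonsingular. The control is switched on at time $0$, so that $x=x^\circ+\mathcal Ku$, where

$$x^\circ(t):=\int_{-\infty}^te^{(t-s)A}B\,dW(s),\qquad (\mathcal Ku)(t):=\int_0^te^{(t-s)A}Eu(s)\,ds .$$

A control $u=(u_j)_{1\leqslant j\leqslant p}$ on $[0,T]$ is called *admissible* if it has the following two properties.

- **(a)** Each $u_j(t)$ is self-adjoint and affiliated with $\mathfrak M_t$. Its domain contains $\mathfrak D$, and $u_j(\cdot)\psi\in L^2([0,T],\mathfrak F)$ for all $\psi\in\mathfrak D$.
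- **(b)** For almost all $t$, the operators $u(t)$ commute with $x(t)$ in the sense that $\langle u_j(t)\psi,x_l(t)\psi\rangle$ is real for all $\psi\in\mathfrak D$.

Condition (a) expresses causality. Condition (b) says that $u(t)$ is an observable of what lies outside the plant at time $t$, namely the ancilla and the fields already emitted. The drift $Eu$ then corresponds to the coupling Hamiltonian $\frac12x^{\rm T}\Theta^{-1}Eu$, as in direct coupling control [25]. The same commutation properties hold for the controllers of [15, 17], once their noises are included in $W$.

An admissible control is called *linear* if $u_j(t)=W(k_j(t))+\omega(r_j(t))$. It may be time-varying and of infinite order.

For any process $u$ of linear variables satisfying (a), the matrices $\mathsf M:=\mathbf E(xx^{\rm T})$ and $\mathsf C:=\mathbf E(ux^{\rm T})$ obey

$$\dot{\mathsf M}=A\mathsf M+\mathsf MA^{\rm T}+E\mathsf C+\mathsf C^*E^{\rm T}+B(\Sigma_0+iJ)B^{\rm T}. \tag{2.3}$$

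Such a process satisfies (b) if and only if $\mathsf C$ is real almost everywhere. In this case, (2.1) and (2.3) give $[x(t),x(t)^{\rm T}]=2i\Theta$ for all $t$.

Given a real weighting matrix $S\ne0$, the cost is

$$Q_T:=\int_0^T\big(|Sx|^2+|u|^2\big)\,dt,\qquad |\xi|^2:=\xi^{\rm T}\xi . \tag{2.4}$$

This expression defines a closable quadratic form on $\mathfrak D$, and $Q_T$ denotes the self-adjoint operator of its closure. The form is invariant under the Weyl operators commuting with $\mathfrak M_T$, so $Q_T$ is affiliated with $\mathfrak M_T$.

For a normal state $\sigma$ on $\mathfrak M$, let $\mathbf E_\sigma$ be its expectation and $\mathbf D(\sigma)$ its relative entropy with respect to $\rho$ [10]. The values of the risk-sensitive and minimax problems are

$$V_T^{\rm rs}:=\inf_u\ln\mathbf Ee^{\frac\theta2Q_T},\qquad V_T^{\rm mm}:=\inf_u\sup_\sigma\Big(\frac\theta2\mathbf E_\sigma Q_T-\mathbf D(\sigma)\Big), \tag{2.5}$$

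where the infima are over admissible controls. We will take $0<\theta<\theta_*$, where

$$\theta_*:=\frac1{\sup_{\lambda\in\mathbb R}\|\Phi(\lambda)\|},\qquad \Phi:=F\Sigma_0F^*,\qquad F(\lambda):=S(i\lambda I_n-A)^{-1}B. \tag{2.6}$$

This is the classical threshold of [20, Sec. 8] for the uncontrolled process $Sx^\circ$.

Two general inequalities will be used repeatedly. First, for a self-adjoint $H\geqslant0$ affiliated with $\mathfrak M$,

$$\mathbf E_\sigma H\leqslant\ln\mathbf Ee^H+\mathbf D(\sigma). \tag{2.7}$$

This follows from its classical version, because relative entropy does not increase under restriction to the commutative algebra generated by $H$.

Second, call $R=\sum_i\xi_i^2$ a *quadratic cost* if the $\xi_i$ are linear variables and $\mathbf ER<\infty$. For a linear control, (2.4) takes this form after expansion in an orthonormal basis. The *intensity* of $R$ is the operator norm of the matrix $(\mathrm{Re}\,\mathbf E(\xi_i\xi_j))$. By Lemma A.2,

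$$\ln\mathbf Ee^{\frac\theta2R}\leqslant\frac{\theta\,\mathbf ER}{1-\theta^2\gamma^2}\quad\text{if the intensity of $R$ is at most $\gamma<1/\theta$}. \tag{2.8}$$

For $u=0$, the intensity of $Q_T$ is at most $1/\theta_*$. Therefore,

$$0\leqslant V_T^{\rm mm}\leqslant V_T^{\rm rs}\leqslant CT. \tag{2.9}$$

Here and below, $C$ denotes constants which depend only on the plant, the weight $S$ and $\theta$.

## 3. Reduction to a Linear-Gaussian Game

A *finite system of modes* is specified by a finite-dimensional $J$-invariant space of test functions in each channel, together with a finite-dimensional subspace of $\mathfrak a$. Its variables commute with those of the orthogonal complements and are independent of them in the state $\rho$.

Let $\mathfrak G$ be the set of zero-mean Gaussian states which differ from $\rho$ only on the thermal modes of some finite system. Such a state is determined by the real covariance operator $\Sigma$ in

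$$\mathbf E_\sigma(W(f)W(h))=\langle f,(\Sigma+iJ)h\rangle .$$

These operators $\Sigma$ form a convex set. The function $\mathbf D$ is finite and convex on this set, since Gaussian states maximise entropy for given second moments [23]. Gaussian purification on the mirror modes represents each $\sigma\in\mathfrak G$ by a unit vector $\psi\in\mathfrak D$.

**Lemma 3.1.** *For any admissible control and any $\sigma\in\mathfrak G$, there is a linear control with the same value of $\mathbf E_\sigma Q_T$.* $\square$

*Proof.* We first show that, for every self-adjoint $b$ affiliated with $\mathfrak M$ whose domain contains $\psi$,

$$\mathrm{Re}\langle b\psi,W(f)\psi\rangle=\mathrm{Im}\langle b\psi,W(J^{-1}\Sigma f)\psi\rangle,\qquad f\in\mathcal H. \tag{3.1}$$

Let $b=\phi(\xi)$, where $\xi=W(h)+\omega(r)$ and $\phi$ is the sine or cosine. Gaussian integration by parts gives $\mathbf E_\sigma(bW(f))=\langle h,(\Sigma+iJ)f\rangle\mathbf E_\sigma\phi'(\xi)$, which implies (3.1). The real span of these operators is weakly dense in the self-adjoint part of $\mathfrak M$, so (3.1) holds there. Spectral truncation extends it to unbounded $b$.

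Define $k_j(t)\in\mathcal H$ by

$$\mathrm{Im}\langle u_j(t)\psi,W(f)\psi\rangle=\langle k_j(t),Jf\rangle,\qquad f\in\mathcal H.$$

By (a), $k_j(t)$ is supported in $(-\infty,t]$ and is square integrable in $t$. By (3.1), the vector $r_j(t):=u_j(t)\psi-W(k_j(t))\psi$ is orthogonal to all the vectors $W(f)\psi$.

Embed the Hilbert space $\mathfrak F$ isometrically in $\mathfrak a$, and put $u_j'(t):=W(k_j(t))+\omega(r_j(t))$. The pairs $(W,u)$ and $(W,u')$ have the same complex second moments in the state $\sigma$. Since the plant is linear, so do $(x,u)$ and the corresponding pair $(x',u')$. The mean costs therefore agree. Also, the commutators of $u'(t)$ with $x'(t)$ are scalars with zero mean, so $u'$ satisfies (b). $\blacksquare$

We will need the minimax theorem for a cost with a terminal weight $\Pi\succcurlyeq0$:

$$\widehat Q_t:=Q_t+x(t)^{\rm T}\Pi x(t). \tag{3.2}$$

**Lemma 3.2.** *For any $t>0$ and $\vartheta>0$,*

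$$\inf_{u\ {\rm linear}}\ \sup_{\sigma\in\mathfrak G}\Big(\frac\vartheta2\mathbf E_\sigma\widehat Q_t-\mathbf D(\sigma)\Big)=\sup_{\sigma\in\mathfrak G}\ \inf_{u\ {\rm linear}}\Big(\frac\vartheta2\mathbf E_\sigma\widehat Q_t-\mathbf D(\sigma)\Big).\qquad\square$$

*Proof.* For a linear control $(k,r)$, the mean cost splits as $q_\sigma(k)+q'(r)$. Here, $q_\sigma(k)$ is continuous in $k$ and affine in $\Sigma$, while $q'$ does not depend on $\sigma$. Let $c(k)$ be the infimum of $q'(r)$ over those $r$ for which $(k,r)$ is admissible, with $c(k)=+\infty$ if there are none. Put $\phi_\sigma:=q_\sigma+c$ on the Hilbert space of causal kernels $k$.

To see that $\phi_\sigma$ is convex, take admissible pairs $(k^1,r^1)$, $(k^2,r^2)$ and $s\in(0,1)$. Define

$$k:=sk^1+(1-s)k^2,\qquad r:=\sqrt s\,r^1\oplus\sqrt{1-s}\,r^2\oplus\sqrt{s(1-s)}\,W(k^1-k^2)\psi,$$

where the direct sum is embedded in $\mathfrak a$. In the state $\sigma$, the second moments of $(W,u)$ for this pair are the convex combination of those for the two given pairs. Hence $(k,r)$ is admissible, and its mean cost is the same convex combination of their costs.

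To see that $\phi_\sigma$ is lower semicontinuous, let $(k^N,r^N)$ be admissible, with $k^N\to k$ in norm and $q'(r^N)$ bounded. The Gram kernels $\langle r_j^N(s),r_l^N(s')\rangle$ define nonnegative operators $\mathcal R_N$ on $L^2([0,t],\mathbb C^p)$ with bounded traces. A subsequence converges weak-$*$ in the trace class to an operator $\mathcal R\geqslant0$, which is the Gram operator of some $r$.

Condition (b), integrated against a bounded function of time, says that a continuous function of $k$ equals $\mathrm{Im}\,\mathrm{Tr}(\mathcal R\mathcal T)$ for a Hilbert-Schmidt operator $\mathcal T$. It therefore passes to the limit. The quantity $q'(r)$ is the sum of $\mathrm{Tr}\,\mathcal R$ and the pairing of $\mathcal R$ with a compact operator, so it is weak-$*$ lower semicontinuous. This proves the lower semicontinuity of $c$.

Thus $\phi_\sigma$ is convex and weakly lower semicontinuous. Since $\phi_\rho(k)\geqslant\|k\|^2$, the sublevel sets of $\phi_\rho$ are weakly compact. The lopsided minimax theorem [3, Ch. 6, Sec. 2] permits the interchange of infimum and supremum for a convex-concave function which is lower semicontinuous in its convex argument and has compact sublevel sets for one value of the other argument. We apply it to $\frac\vartheta2\phi_\sigma(k)-\mathbf D(\sigma)$ on $\{c<\infty\}\times\mathfrak G$. As $c$ does not depend on $\sigma$, this gives the assertion. $\blacksquare$

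Let $V_T^{\rm lg}$ be the common value in Lemma 3.2 for $t=T$, $\vartheta=\theta$ and $\Pi=0$. Lemma 3.1 gives

$$0\leqslant V_T^{\rm lg}\leqslant V_T^{\rm mm}. \tag{3.3}$$

## 4. Number-Conserving Majorants of Quadratic Costs

Consider a finite system of modes $\mathcal B$ in its irreducible representation on a space $\mathfrak H_{\mathcal B}$. Let $N_g$ be its number operator in the thermal channel $g$, and let $N_0$ be the number operator of all its vacuum modes. The nominal state is the vacuum on the latter modes. On the thermal modes, it is $e^{-K}/\mathrm{Tr}\,e^{-K}$, where

$$K:=\sum_g\beta_gN_g .$$

Operator inequalities in this section are understood on finite-particle vectors, and $\operatorname{sinc}z:=\frac{\sin z}{z}$.

**Theorem 4.1.** *Suppose $H$ is a quadratic cost in the modes of $\mathcal B$, $M\geqslant2$ is an integer, and $\lambda>(\operatorname{sinc}\frac\pi M)^{-2}$. Also, suppose*

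$$\Lambda:=\sup_\sigma\big(\lambda\mathbf E_\sigma H-\mathbf D(\sigma)\big)<\infty,$$

*where $\sigma\in\mathfrak G$ ranges over the states which differ from $\rho$ only on $\mathcal B$. Then there is a self-adjoint operator $G$ on $\mathfrak H_{\mathcal B}$, commuting with $N_0$ and all $N_g$, such that*

$$\ln\mathbf Ee^G\leqslant\Lambda+\frac m2\ln M+2 \tag{4.1}$$

*and, for some $\varepsilon\in(0,1)$ and $\kappa,c>0$,*

$$H+1\leqslant G\leqslant(1-\varepsilon)N_{\mathcal B}+c,\qquad N_{\mathcal B}:=K+\kappa N_0. \tag{4.2}$$

*Furthermore, $G-H=Y_+^2+Y_-^2$, where $Y_\pm$ are self-adjoint and $Y_\pm^2\leqslant N_{\mathcal B}+c$. Each of $Y_\pm$ is block diagonal with respect to a partition of the spectrum of $N_{\mathcal B}$ into intervals of bounded length.* $\square$

*Proof.* **Vacuum modes.** Write $H$ as a finite sum $\sum_i(\alpha_i+a_i+a_i^\dagger)^2$. Here, the $\alpha_i$ are linear variables of the thermal modes, and the $a_i$ are linear combinations of annihilators of the vacuum modes. Put $H_1:=\sum_i\alpha_i^2$ and $h:=\sum_i[a_i,a_i^\dagger]$, so that $\mathbf E_\sigma H=\mathbf E_\sigma H_1+h$. For a unit vector $\psi$,

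$$\langle\psi,(H-H_1-h)\psi\rangle=\sum_i\Big(4\,\mathrm{Re}\langle\alpha_i\psi,a_i\psi\rangle+2\,\mathrm{Re}\langle a_i^\dagger\psi,a_i\psi\rangle+2\|a_i\psi\|^2\Big).$$

Every term contains a factor $a_i\psi$, and $\sum_i\|a_i^\dagger\psi\|^2=h+\sum_i\|a_i\psi\|^2$. Since $\lambda(\operatorname{sinc}\frac\pi M)^2>1$, Young's inequality gives a constant $c_0>0$ such that

$$H\leqslant\lambda\big(\operatorname{sinc}\tfrac\pi M\big)^2H_1+h+1+c_0N_0. \tag{4.3}$$

**Thermal modes.** If there are none, take $G_1:=0$ in what follows. Otherwise, the matrix of the quadratic Hamiltonian $K-\lambda H_1$ is positive definite. Indeed, adding classical Gaussian noise in a nonpositive direction would increase the entropy without bound and would not increase the energy, contrary to $\Lambda<\infty$. Hence $X:=e^{\lambda H_1-K}$ is a multiple of a zero-mean Gaussian density operator. Using this state in the definition of $\Lambda$, we obtain

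$$\ln\frac{\mathrm{Tr}X}{\mathrm{Tr}\,e^{-K}}\leqslant\Lambda-\lambda h\leqslant\Lambda-h. \tag{4.4}$$

Let $U_\varphi:=\exp(i\sum_g\varphi_gN_g)$, where $\varphi$ belongs to a torus of dimension $d\leqslant m/2$. Define

$$\mathcal X:=\sum_{\varphi'}U_{\varphi'}XU_{\varphi'}^\dagger,$$

where the sum is over the $M^d$ grid points whose coordinates are multiples of $2\pi/M$. Operator monotonicity of the logarithm gives, in the sense of forms,

$$\ln\mathcal X\geqslant\lambda U_{\varphi'}H_1U_{\varphi'}^\dagger-K\quad\text{for every grid point }\varphi'. \tag{4.5}$$

In particular, finite-particle vectors belong to the form domain of $\ln\mathcal X$.

Let $P_{\mathbf n}$ be the joint spectral projections of the $N_g$, which have finite rank. Put

$$G_1:=K+\sum_{\mathbf n}P_{\mathbf n}(\ln\mathcal X)P_{\mathbf n}.$$

Equivalently, $G_1-K$ is the average of $U_\varphi^\dagger(\ln\mathcal X)U_\varphi$ over the torus. For each $\varphi$, apply (4.5) at the nearest grid point. This shows that $G_1$ dominates the average of $\lambda U_\varphi H_1U_\varphi^\dagger$ over the cube $[-\frac\pi M,\frac\pi M]^d$. The average of $U_\varphi\alpha_iU_\varphi^\dagger$ over this cube is $(\operatorname{sinc}\frac\pi M)\alpha_i$. Convexity of the squared norm now yields

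$$G_1\geqslant\lambda\big(\operatorname{sinc}\tfrac\pi M\big)^2H_1. \tag{4.6}$$

On the other hand, Jensen's inequality in an eigenbasis of $P_{\mathbf n}(G_1-K)$ gives

$$\mathrm{Tr}(P_{\mathbf n}e^{G_1-K})\leqslant\mathrm{Tr}(P_{\mathbf n}\mathcal X)=M^d\,\mathrm{Tr}(P_{\mathbf n}X). \tag{4.7}$$

Since $G_1$ commutes with $K$, summation over $\mathbf n$ and (4.4) lead to $\ln\mathbf Ee^{G_1}\leqslant\Lambda-h+d\ln M$. As $X$ is Gaussian, $\mathrm{Tr}(Xe^{\varepsilon K})<\infty$ for some $\varepsilon\in(0,1)$. Thus (4.7) also shows that $G_1-(1-\varepsilon)K$ is bounded above. In view of (4.3) and (4.6), the operator

$$G:=G_1+h+2+c_0N_0$$

satisfies (4.1) and (4.2) with $\kappa:=c_0/(1-\varepsilon)$.

**Two squares.** The operator $V:=G-H\geqslant1$ changes $N_{\mathcal B}$ by at most some $\Delta>0$. It is therefore block tridiagonal with respect to the finite-dimensional spectral subspaces of $N_{\mathcal B}$ for the intervals $[i\Delta,(i+1)\Delta)$, $i\geqslant0$. The Schur complements

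$$Z_0:=V_{00},\qquad Z_{i+1}:=V_{i+1,i+1}-V_{i+1,i}Z_i^{-1}V_{i,i+1}$$

are positive definite. Hence $V$ is the sum over $i$ of the nonnegative blocks

$$\begin{bmatrix}Z_i&V_{i,i+1}\\V_{i+1,i}&V_{i+1,i}Z_i^{-1}V_{i,i+1}\end{bmatrix},$$

each acting on the subspaces numbered $i$ and $i+1$. The sum over even $i$ is block diagonal, and so is the sum over odd $i$. Let $Y_\pm$ be the square roots of these two sums. Then $Y_\pm^2\leqslant V\leqslant G\leqslant N_{\mathcal B}+c$. $\blacksquare$

The bound (4.1) does not involve the number of modes. The constants in (4.2) may depend on $\mathcal B$ and $H$, but they will enter only a limiting argument at a fixed horizon.

## 5. Linear Controllers with a Terminal Weight

Fix $\theta<\theta_1<\theta_2<\theta_*$ and put $\gamma:=1/\theta_2$. By (2.6) and the strict bounded real lemma [11], there exist $\Pi\succ0$ and $\delta>0$ such that all trajectories of the deterministic system $\dot z=Az+B\Sigma_0^{1/2}w$ satisfy

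$$\int_0^t|Sz|^2ds+z(t)^{\rm T}\Pi z(t)+\delta\int_0^t(|z|^2+|w|^2)\,ds\leqslant z(0)^{\rm T}\Pi z(0)+\gamma\int_0^t|w|^2ds. \tag{5.1}$$

From now on, this matrix $\Pi$ is used in (3.2). The next lemma shows that the terminal weight and a slight increase of $\theta$ together cost only $O(\sqrt T)$.

**Lemma 5.1.** *Let $\widetilde\theta:=\theta(1+T^{-1/2})$. For all sufficiently large $T$ and any $t\in[T/2,T]$, there is a linear control on $[0,t]$ such that*

$$\frac{\widetilde\theta}2\mathbf E_\sigma\widehat Q_t-\mathbf D(\sigma)\leqslant V_T^{\rm lg}+C\sqrt T\qquad\text{for all }\sigma\in\mathfrak G.\qquad\square \tag{5.2}$$

*Proof.* Let $j(\sigma)$ be the infimum of $\mathbf E_\sigma\widehat Q_t$ over linear controls. By Lemma 3.2, it suffices to prove (5.2) with $j(\sigma)$ in place of $\mathbf E_\sigma\widehat Q_t$.

For $u=0$, the cost $\widehat Q_t$ has mean at most $CT$. Its intensity is at most $\gamma$, by (5.1) started from rest in the remote past. Thus (2.7) and (2.8) give

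$$\frac{\theta_1}2j(\sigma)\leqslant\mathbf D(\sigma)+CT. \tag{5.3}$$

The same argument, with a sufficiently small parameter, gives $\mathbf E_\sigma\int_0^T|x^\circ|^2ds\leqslant C(\mathbf D(\sigma)+T)$.

Choose a linear control $u^*$ on $[0,T]$ whose cost $Q_T^*$ satisfies

$$\frac\theta2\mathbf E_\sigma Q_T^*\leqslant V_T^{\rm lg}+1+\mathbf D(\sigma)\qquad\text{for all }\sigma\in\mathfrak G. \tag{5.4}$$

The operator $\mathcal K$ is bounded on $L^2(\mathbb R_+)$, and $V_T^{\rm lg}\leqslant CT$. Hence the corresponding plant variables satisfy

$$\int_0^T\mathbf E_\sigma|x^*|^2ds\leqslant C(\mathbf D(\sigma)+T). \tag{5.5}$$

For $\tau\in[t-\sqrt T,t]$, consider the control which equals $u^*$ before $\tau$ and vanishes afterwards. It is linear and admissible. After $\tau$, its plant variables are the sum of the free response to $x^*(\tau)$ and the response to the noise on $[\tau,t]$. Let $R_\tau$ be the running and terminal cost of the second response alone. Young's inequality gives

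$$\frac\theta2j(\sigma)\leqslant\frac\theta2\mathbf E_\sigma Q_\tau^*+C\,\mathbf E_\sigma|x^*(\tau)|^2+\frac{\theta_1}2\mathbf E_\sigma R_\tau. \tag{5.6}$$

Let $\sigma_-$ be the product of the restriction of $\sigma$ to the noise before $\tau$ and the nominal state of everything else. Define $\sigma_+$ in the same way for the noise after $\tau$. Both states belong to $\mathfrak G$. Since $\rho$ is a product state, superadditivity of relative entropy [10] gives

$$\mathbf D(\sigma_-)+\mathbf D(\sigma_+)\leqslant\mathbf D(\sigma).$$

By (5.4) applied to $\sigma_-$, the first term on the right of (5.6) is at most $V_T^{\rm lg}+1+\mathbf D(\sigma_-)$. The cost $R_\tau$ has intensity at most $\gamma$ by (5.1), and its mean is at most $C\sqrt T$. Hence the last term is at most $\mathbf D(\sigma_+)+C\sqrt T$. Averaging (5.6) over $\tau$ and using (5.5), we obtain

$$\frac\theta2j(\sigma)\leqslant V_T^{\rm lg}+(1+C_1T^{-1/2})\mathbf D(\sigma)+C\sqrt T, \tag{5.7}$$

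with $C_1$ independent of $T$ and $\sigma$.

Add (5.7) and (5.3) with weights $1-s$ and $s$, where $s=O(T^{-1/2})$ is determined by

$$\theta+s(\theta_1-\theta)=(1+C_1T^{-1/2})\widetilde\theta .$$

Division by $1+C_1T^{-1/2}$ gives the required bound, since $V_T^{\rm lg}\geqslant0$. $\blacksquare$

## 6. Transfer of the Accumulated Cost to the Controller

By condition (b), the controller can use only operators which commute with the current plant variables. The past cost does not have this property in general. We therefore make the plant forget its past exactly. Below, *fresh* modes are ancilla modes which have not been used before. We may always assume that infinitely many of them are available.

**Lemma 6.1.** *For any $L\geqslant2$, a linear control on $[0,s]$ has a linear continuation*

$$u(t)=g_L(t-s)(x(s)+\zeta),\qquad s<t\leqslant s+L,$$

*such that $x(s+L)$ involves only the noise on $[s,s+L]$ and finitely many fresh modes. Here, $\zeta$ is a vector of linear variables of these modes and of the noise on $[s,s+1]$, and its covariance depends only on the plant. The deterministic function $g_L$ depends only on the plant and $L$, and $\|g_L\|_{L^2}\to0$ as $L\to\infty$.* $\square$

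*Proof.* Let $x'$ be the uncontrolled evolution from $x(s)$. Since $(A,B)$ is controllable, the components of $x'(s+1)-e^Ax(s)$ have linearly independent test functions. As $J$ is nonsingular, there is a vector $\zeta_1$ of linear variables of the noise on $[s,s+1]$ such that

$$[\zeta_1,x'(s+1)^{\rm T}]=-2i\Theta e^{A^{\rm T}}=-[x(s),x'(s+1)^{\rm T}].$$

Choose a vector $\zeta_2$ of linear variables of fresh modes whose commutator matrix is opposite to that of $x(s)+\zeta_1$. Put $\zeta:=\zeta_1+\zeta_2$. The components of $x(s)+\zeta$ commute with each other and with $x'(t)$ for all $t\geqslant s+1$. Therefore, any deterministic $g_L$ supported in $[L-1,L]$ gives an admissible control.

Since $(A,E)$ is controllable, we can choose $g_L$ so that

$$\int_{L-1}^Le^{(L-t)A}Eg_L(t)\,dt=-e^{LA},\qquad\|g_L\|_{L^2}\leqslant C\|e^{LA}\|.$$

Then $x(s+L)=\int_s^{s+L}e^{(s+L-t)A}B\,dW(t)-e^{LA}\zeta$. $\blacksquare$

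Two such resets, combined with Theorem 4.1, give the following decomposition.

**Lemma 6.2.** *For all sufficiently large $T$, there is a linear control on $[0,T]$ which vanishes on $[T-1,T]$ and whose cost $Q^{\rm l}$ satisfies*

$$\frac\theta2\Big(Q^{\rm l}+\sum_jY_j^2\Big)=G+\frac\theta2R\qquad\text{on }\mathfrak D. \tag{6.1}$$

*The operators in this identity have the following properties.*

1. *$G$ is provided by Theorem 4.1 for a finite system of modes $\mathcal B$, and $\ln\mathbf Ee^G\leqslant V_T^{\rm lg}+C\sqrt T$.*
2. *$R$ is a quadratic cost in the modes outside $\mathcal B$. Its intensity is at most $\gamma$, and $\mathbf ER\leqslant C$.*
3. *There are finitely many $Y_j$, and each is a linear variable or a real multiple of $Y_\pm$. Each is affiliated with $\mathfrak M_{T-1}$ and commutes with the plant variables $x^{\rm l}(t)$ of this control for $t\in[T-1,T]$.* $\square$

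*Proof.* Put $t_0:=T-2L-1$, $t_1:=t_0+L$ and $t_2:=t_1+L=T-1$, where $L$ will be fixed independently of $T$. Use the control of Lemma 5.1 on $[0,t_0]$. Continue it by Lemma 6.1 on $[t_0,t_1]$ and again on $[t_1,t_2]$, and then by zero.

Call the noise before $t_0$ and the ancilla modes used before $t_0$ *old*. The remaining variables are called *new*. Every $Y_j$ below will involve only the noise before $t_1$ and the ancilla modes used before $t_1$. The second reset then ensures the commutation in property 3.

**Separation of the old and new variables.** On $[t_0,T]$, write

$$\begin{bmatrix}Sx^{\rm l}\\u\end{bmatrix}=\mathcal Ex(t_0)+\eta .$$

Here, $\mathcal E:\mathbb R^n\to L^2([t_0,T])$ is a deterministic map whose values vanish after $t_1$, and $\eta$ involves only new variables. Let $\mathcal F$ be the linear map which expresses $\eta$ through new variables normalised to have identity real covariance.

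Without the resets, (5.1) would give

$$\|\mathcal Ez+\mathcal Fw\|^2\leqslant z^{\rm T}\Pi z+\gamma\|w\|^2-2\delta'(|z|^2+\|w\|^2)$$

with some $\delta'>0$ independent of $L$. We use here that the initial state is bounded by the $L^2$ norms of the trajectory and the input on a unit interval. The map $(z,w)\mapsto\mathcal Ez+\mathcal Fw$ is bounded uniformly in $L$, and the resets change it by $O(\|g_L\|_{L^2})$ in operator norm. We can thus fix $L$ so that, with the resets,

$$\|\mathcal Ez+\mathcal Fw\|^2\leqslant z^{\rm T}\Pi z+\gamma\|w\|^2-\delta'|z|^2. \tag{6.2}$$

In particular, $\Pi_1:=\Pi-\mathcal E^*\mathcal E\succ0$.

The vector $\ell:=\mathcal E^*\eta$ involves only new variables used before $t_1$. Take the components of $\Pi_1^{1/2}x(t_0)-\Pi_1^{-1/2}\ell$ as the first group of the $Y_j$. Their squares cancel the cross term $2x(t_0)^{\rm T}\ell$ in the cost:

$$Q^{\rm l}+\big|\Pi_1^{1/2}x(t_0)-\Pi_1^{-1/2}\ell\big|^2=\widehat Q_{t_0}+R_+,\qquad R_+:=\int_{t_0}^T|\eta|^2dt+\ell^{\rm T}\Pi_1^{-1}\ell. \tag{6.3}$$

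Maximising $\|\mathcal Ez+\mathcal Fw\|^2-z^{\rm T}\Pi z$ over $z$ in (6.2) gives

$$\mathcal F^*\mathcal F+\mathcal F^*\mathcal E\Pi_1^{-1}\mathcal E^*\mathcal F\leqslant\gamma .$$

Hence $R_+$ has intensity at most $\gamma$. Its mean does not depend on $T$.

**Restriction to finitely many modes.** Write $\widehat Q_{t_0}=\sum_i\xi_i^2$. For a finite system $\mathcal B$ of old modes, split $\xi_i=\xi_i'+\xi_i''$ into its parts inside and outside $\mathcal B$. After an orthogonal transformation of the family $(\xi_i)$, we may assume that $\xi_i'=0$ for $i>i_0$, with $i_0$ finite.

Put $\epsilon:=\frac1{3\sqrt T}$. Take $\epsilon^{1/2}\xi_i'-\epsilon^{-1/2}\xi_i''$, $i\leqslant i_0$, as the second group of the $Y_j$. Then

$$\widehat Q_{t_0}+\sum_{i\leqslant i_0}\big(\epsilon^{1/2}\xi_i'-\epsilon^{-1/2}\xi_i''\big)^2=(1+\epsilon)\sum_i\xi_i'^2+R_-, \tag{6.4}$$

where $R_-:=\sum_i\xi_i''^2+\epsilon^{-1}\sum_{i\leqslant i_0}\xi_i''^2$. As $\mathcal B$ exhausts the old modes, $\mathbf E\sum_i\xi_i''^2\to0$. Fix $\mathcal B$ so that $\mathbf ER_-\leqslant\gamma$, which also bounds the intensity of $R_-$ by $\gamma$. Since $R_+$ and $R_-$ involve uncorrelated variables, $R:=R_++R_-$ has property 2.

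**The majorant.** Apply Theorem 4.1 with

$$H:=\frac\theta2(1+\epsilon)\sum_i\xi_i'^2,\qquad\lambda:=\frac{\widetilde\theta}{\theta(1+\epsilon)}\geqslant1+\frac1{2\sqrt T},\qquad M:=\lceil\sqrt T\rceil .$$

The condition on $\lambda$ holds for large $T$, because $(\operatorname{sinc}\frac\pi M)^{-2}=1+O(1/T)$. If $\sigma\in\mathfrak G$ differs from $\rho$ only on $\mathcal B$, then $\mathbf E_\sigma\sum_i\xi_i'^2\leqslant\mathbf E_\sigma\widehat Q_{t_0}$. Hence (5.2) gives $\Lambda\leqslant V_T^{\rm lg}+C\sqrt T$, and (4.1) gives property 1.

Take $\sqrt{2/\theta}\,Y_\pm$ as the last two of the $Y_j$. The operators $G$ and $Y_\pm$ are banded and polynomially bounded with respect to $N_{\mathcal B}$, so they preserve $\mathfrak D$. The identity (6.1) follows from (6.3), (6.4) and $G-H=Y_+^2+Y_-^2$. $\blacksquare$

## 7. Asymptotic Equivalence of the Risk-Sensitive and Minimax Problems

It remains to produce the squares in (6.1) by means of the actuator.

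**Theorem 7.1.** *Suppose the plant (2.1), driven by vacuum or thermal fields, satisfies (2.2). Also, suppose $0<\theta<\theta_*$, with $\theta_*$ given by (2.6). Then there is a constant $C$, independent of $T$, such that the optimal values (2.5) over all admissible controls satisfy*

$$V_T^{\rm lg}\leqslant V_T^{\rm mm}\leqslant V_T^{\rm rs}\leqslant V_T^{\rm lg}+C\sqrt T,\qquad T\geqslant1.\qquad\square \tag{7.1}$$

*Proof.* The first two inequalities are contained in (3.3) and (2.9). By (2.9), it suffices to prove the third for large $T$. Fix such a $T$ and the objects of Lemma 6.2.

Choose disjoint intervals $I_j\subset[T-1,T]$, one for each $Y_j$. Let $v_j\in L^2(I_j,\mathbb R^p)$ satisfy

$$\int_{I_j}e^{-sA}Ev_j(s)\,ds=0,\qquad\|Sz_j\|_{L^2}^2+\|v_j\|_{L^2}^2=1,\qquad z_j:=\mathcal Kv_j. \tag{7.2}$$

The first condition makes $z_j$ vanish outside $I_j$. It defines a subspace of finite codimension, so there are sequences of such $v_j$ which converge weakly to zero. Along these sequences, $\|z_j\|_{L^2}\to0$, because $\mathcal K$ is compact on a bounded interval.

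Keep the control of Lemma 6.2 on $[0,T-1]$, and put

$$u(t):=\sum_jv_j(t)Y_j,\qquad T-1<t\leqslant T. \tag{7.3}$$

For $t\in I_j$, we have $u(t)=v_j(t)Y_j$ and $x(t)=x^{\rm l}(t)+z_j(t)Y_j$. These operators commute by property 3 of Lemma 6.2. The control is therefore admissible, although different $Y_j$ need not commute with each other.

By (7.2) and (6.1), the cost of this control is given on the invariant domain $\mathfrak D$ by

$$\frac\theta2Q_T=G+\frac\theta2R+\theta\sum_jY_j\ell_j,\qquad\ell_j:=\int_{I_j}z_j^{\rm T}S^{\rm T}Sx^{\rm l}\,dt .$$

The $\ell_j$ are linear variables outside $\mathcal B$. They commute with the $Y_j$, and $\mathbf E\ell_j^2\to0$ along the chosen sequences. Since $Q_T\geqslant0$, its exponential moment is the sum of its moment series. Lemma A.3 now gives

$$\mathbf Ee^{\frac\theta2Q_T}\longrightarrow\mathbf Ee^G\;\mathbf Ee^{\frac\theta2R}.$$

By properties 1 and 2 of Lemma 6.2 and the bound (2.8), the logarithm of this limit is at most $V_T^{\rm lg}+C\sqrt T$. $\blacksquare$

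Thus the three values in (7.1) have the same upper growth rate and the same lower growth rate. Moreover, by (2.7), any controls which minimise the logarithm of the QEF to within $o(T)$ also solve the minimax problem to within $o(T)$.

The theorem also applies to a constraint $\mathbf D(\sigma)\leqslant\epsilon T$ with $\epsilon>0$. By Lagrange duality for each fixed control, the optimal worst-case mean cost under this constraint is $\inf_{\theta>0}\frac2\theta(V_T^{\rm mm}+\epsilon T)$. The QEF bound of [19] and [20, Sec. 11], optimised over controls, is the same expression with $V_T^{\rm rs}$ in place of $V_T^{\rm mm}$. For each $\theta<\theta_*$, this replacement costs only $O(\sqrt T)$.

## 8. Optimal QEF Growth Rate for Vacuum Input Fields

Now suppose $\Sigma_0=I_m$. The state $\rho$ is pure, so no other state has finite relative entropy with respect to it. Hence

$$V_T^{\rm lg}=V_T^{\rm mm}=\frac\theta2\inf_u\mathbf EQ_T .$$

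Let $J_*$ be the infimum of $\mathrm{Tr}(S\Gamma S^{\rm T})+\mathrm{Tr}\,\mathsf U$ over real symmetric $\Gamma\in\mathbb R^{n\times n}$, real $\mathsf C\in\mathbb R^{p\times n}$ and Hermitian $\mathsf U\in\mathbb C^{p\times p}$, subject to

$$A\Gamma+\Gamma A^{\rm T}+E\mathsf C+\mathsf C^{\rm T}E^{\rm T}+BB^{\rm T}=0,\qquad\begin{bmatrix}\Gamma+i\Theta&\mathsf C^{\rm T}\\\mathsf C&\mathsf U\end{bmatrix}\succcurlyeq0. \tag{8.1}$$

**Theorem 8.1.** *Suppose the conditions of Theorem 7.1 hold and all input fields are in the vacuum state. Then*

$$\lim_{T\to\infty}\frac1T\inf_u\ln\mathbf Ee^{\frac\theta2Q_T}=\frac\theta2J_*,\qquad0<\theta<\theta_*.\qquad\square \tag{8.2}$$

*Proof.* By Theorem 7.1, it suffices to show that $\frac1T\inf\mathbf EQ_T\to J_*$, where the infimum is over linear controls.

For the lower bound, take linear controls with $\mathbf EQ_T\leqslant CT$. Stability gives $\int_0^T\mathbf E|x|^2dt\leqslant CT$. At almost every time, the second moments of $(x,u)$ form a nonnegative block matrix as in (8.1). Average these matrices with the weight $\min(1,(T-t)/\sqrt T)$. Integration by parts in (2.3) shows that the averages satisfy the equation in (8.1) up to $O(T^{-1/2})$. They are bounded, and their limit points are feasible. Hence $\liminf\frac1T\mathbf EQ_T\geqslant J_*$.

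For the upper bound, we first find a feasible point with $\Gamma+i\Theta\succ0$. By controllability, there is a real matrix $K_0$ such that $A+EK_0$ has simple imaginary eigenvalues. Choose $\Gamma_1\succ0$ with

$$(A+EK_0)\Gamma_1+\Gamma_1(A+EK_0)^{\rm T}=0.$$

If $\Gamma^\circ$ is the real covariance matrix of $x^\circ$, then the pair $(\Gamma^\circ+\Gamma_1,K_0\Gamma_1)$ has the required property for sufficiently large $\mathsf U$. The covariance $\Gamma^\circ+\Gamma_1$ can be reached at time $1$ by applying deterministic functions of time multiplied by commuting ancilla variables.

By convexity, there is also a feasible point with $\Gamma+i\Theta\succ0$ whose objective value is arbitrarily close to $J_*$. After time $1$, let $\mathsf C(t)$ move slowly along the segment from $K_0\Gamma_1$ to the value at this point, and then stay there. Let $\mathsf M(t)=\Gamma(t)+i\Theta$ solve (2.3). Since $A$ is Hurwitz, sufficiently slow motion keeps $\mathsf M(t)$ uniformly positive definite, and $\Gamma(t)$ converges to its target value.

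To realise these moments, put $\mathsf K:=\mathsf C\mathsf M^{-1}$. Define linear variables $u(t)$ through their one-particle vectors by

$$u(t)\Omega=\overline{\mathsf K(t)}\,x(t)\Omega,\qquad t>1 .$$

This linear Volterra equation has a unique solution. The solution satisfies (a), because the one-particle vectors of the ancilla and of the noise before $t$ form a complex subspace. For this control, $\mathbf E(ux^{\rm T})=\mathsf K\,\mathbf E(xx^{\rm T})$. Hence (2.3) becomes a linear equation for $\mathbf E(xx^{\rm T})$, which is also solved by $\mathsf M(t)$. The two solutions coincide, so $\mathbf E(ux^{\rm T})=\mathsf C$ is real and (b) holds. Finally, $\mathbf E(uu^{\rm T})=\mathsf C\mathsf M^{-1}\mathsf C^{\rm T}$, which is the smallest $\mathsf U$ allowed by (8.1). The mean cost rate thus approaches $J_*$. $\blacksquare$

For a fixed Gaussian process, the expansion of the QEF rate in $\theta$ contains the variance and the higher cumulants of the cost [18, 20]. None of them appears in (8.2). The next theorem shows that nonlinearity of the controller can be indispensable for this.

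With $F$ and $\Phi$ from (2.6), put $\Psi:=FJF^*$. The mean and variance rates of the open-loop cost, and the gain of the actuator, are

$$\mu:=\frac1{2\pi}\int_{\mathbb R}\mathrm{Tr}\,\Phi\,d\lambda,\qquad v:=\frac1\pi\int_{\mathbb R}\mathrm{Tr}(\Phi^2+\Psi^2)\,d\lambda,\qquad g:=\sup_{\lambda\in\mathbb R}\|S(i\lambda I_n-A)^{-1}E\| .$$

**Theorem 8.2.** *Suppose the conditions of Theorem 8.1 hold, $v>0$, and $g\leqslant\min\big(\frac12,\frac{\theta v}{64\mu}\big)$. Then*

$$\liminf_{T\to\infty}\frac1T\inf_{u\ {\rm linear}}\ln\mathbf Ee^{\frac\theta2Q_T}\geqslant\frac\theta2J_*+\frac{\theta^2v}{64}.\qquad\square$$

*Proof.* We first show that every quadratic cost $Q$ satisfies

$$\ln\mathbf Ee^{\frac\theta2Q}\geqslant\frac\theta2\mathbf EQ+\frac{\theta^2}8\operatorname{var}Q. \tag{8.3}$$

Expand its variables over an eigenbasis of their commutator operator, as in [20, Secs. 4, 5], including a basis of the null space. This represents $Q$ as a sum of commuting nonnegative terms, each involving at most two linear variables. It therefore suffices to prove (8.3) for finite sums $Q=\sum_i\xi_i^2$.

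Let $f(s):=\ln\mathbf Ee^{sQ}$, and assume that $f(\theta/2)<\infty$. For $0\leqslant s<\theta/2$, the derivative $f'''(s)$ is the third cumulant of $Q$ in the normalised state $e^{sQ/2}\Omega$. This state is zero-mean Gaussian, since it is annihilated by the operators $e^{sQ/2}ae^{-sQ/2}$, which are linear in creators and annihilators. If $\mathcal C\succcurlyeq0$ is the quantum covariance matrix of the $\xi_i$ in this state, Wick's theorem gives

$$f'''(s)=8\,\mathrm{Tr}(\mathcal C^2\overline{\mathcal C})\geqslant0 .$$

Taylor's formula now yields (8.3).

For a linear control, let $\mathcal A\geqslant0$ be the trace-class operator on the real one-particle space which represents the quadratic form $Q_T$. Let $\mathcal J$ be the complex structure of that space. By Wick's theorem,

$$\mathbf EQ_T=\mathrm{Tr}\,\mathcal A,\qquad\operatorname{var}Q_T=\|\mathcal A+\mathcal J\mathcal A\mathcal J\|_{\rm HS}^2 .$$

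The open-loop operator $\mathcal A^\circ$ has trace $\mu T$ and gives variance $vT+o(T)$. Also, $\|\mathcal A^\circ+\mathcal J\mathcal A^\circ\mathcal J\|\leqslant\|\mathcal A^\circ\|\leqslant1/\theta_*$.

Put $y:=\frac1T\int_0^T\mathbf E|u|^2dt$. From $Sx=Sx^\circ+S\mathcal Ku$ and $2\sqrt{\mu y}\leqslant\mu+y$, we obtain

$$\frac1T\mathrm{Tr}\,\mathcal A\geqslant(1-g)(\mu+y),\qquad\frac1T\|\mathcal A-\mathcal A^\circ\|_1\leqslant g\mu+(1+g+g^2)y .$$

Expanding the squared Hilbert-Schmidt norm about $\mathcal A^\circ$ then gives

$$\frac1T\operatorname{var}Q_T\geqslant v-\frac4{\theta_*}\big(g\mu+(1+g+g^2)y\big)+o(1),$$

where the last term does not depend on the control.

Since the variance is nonnegative, (8.3) remains valid with $\theta^2/32$ in place of $\theta^2/8$. Substitute the above estimates into this weaker inequality. The coefficient of $y$ is at least $\frac\theta2\big(1-g-\frac14(1+g+g^2)\big)$, which is nonnegative for $g\leqslant\frac12$. Hence

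$$\frac1T\ln\mathbf Ee^{\frac\theta2Q_T}\geqslant\frac\theta2\mu+\frac{\theta^2v}{32}-\theta g\mu+o(1).$$

The assertion follows from the bound on $g$ and the inequality $J_*\leqslant\mu$. $\blacksquare$

An example is a damped cavity with one penalised quadrature:

$$A=-I_2,\qquad B=\sqrt2I_2,\qquad\Theta=J,\qquad S=\begin{bmatrix}1&0\end{bmatrix},\qquad E=gI_2 .$$

Here $\Phi(\lambda)=2/(1+\lambda^2)$ and $\Psi=0$, so that $\theta_*=\frac12$, $\mu=1$ and $v=2$. Theorem 8.2 applies whenever $0<\theta<\frac12$ and $0<g\leqslant\theta/32$.

## 9. Conclusion

For stable controllable linear quantum plants whose output fields are all accessible, and for risk sensitivity below the open-loop threshold, the optimal logarithm of the QEF and the relative entropy minimax value differ by at most $O(\sqrt T)$. Both are approximated by a convex-concave linear-Gaussian game. A nearly optimal controller is linear except on a final interval, where it adds to the cost a nonnegative operator that removes the Golden-Thompson gap. For vacuum fields, the optimal QEF rate reduces to $\theta/2$ times the optimal mean square cost, and linear controllers need not attain it.

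The controllers constructed here depend on the horizon, and no bound on their memory or bandwidth has been obtained. The results do not cover inaccessible output channels or $\theta\geqslant\theta_*$. For thermal inputs, the optimal values have been compared at every horizon $T\geqslant1$, but convergence of their common growth rate has not been established.

## Appendix A. Weighted Norm Estimates for Exponential Moments

Let $N_1,N_2$ be commuting nonnegative self-adjoint operators, and put $N:=N_1+N_2$. Denote by $P_n$ the spectral projection of $N$ for $[0,n]$. Vectors in the union of the ranges of the $P_n$ are called *finite*.

**Lemma A.1.** *Suppose $H$ is a nonnegative symmetric operator on finite vectors which maps the range of $P_n$ boundedly into that of $P_{n+\Delta}$, for a fixed $\Delta$ and all $n$. Let $b_1,b_2$ be real $C^1$ functions on $[0,\frac12]$ vanishing at $\frac12$, and put $\mathcal W(s):=e^{b_1(s)N_1+b_2(s)N_2}$. If*

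$$\mathrm{Re}(\mathcal WH\mathcal W^{-1})+b_1'N_1+b_2'N_2\leqslant c,\qquad0\leqslant s\leqslant\tfrac12, \tag{A.1}$$

*then $\sum_{k\geqslant0}\frac1{k!}\langle\phi,H^k\phi\rangle\leqslant e^c\|\mathcal W(0)\phi\|^2$ for every finite vector $\phi$.* $\square$

*Proof.* Take $n$ such that $P_n\phi=\phi$. Put $H_n:=P_nHP_n$ and $y(s):=\mathcal W(s)e^{sH_n}\phi$. By (A.1), $\frac d{ds}\|y\|^2\leqslant2c\|y\|^2$. Hence

$$\langle\phi,e^{H_n}\phi\rangle=\|y(\tfrac12)\|^2\leqslant e^c\|\mathcal W(0)\phi\|^2 .$$

The moments of $H_n$ are nonnegative, and any finite number of them agree with those of $H$ for large $n$. $\blacksquare$

**Lemma A.2.** *Suppose $R$ is a quadratic cost of intensity at most $\gamma$ on a Fock space whose vacuum represents the nominal state. Let $N$ be the number operator of this space. Then*

$$\mathrm{Re}(e^{bN}Re^{-bN})\leqslant(\cosh b)^2(4\gamma N+2\mathbf ER),\qquad b\in\mathbb R, \tag{A.2}$$

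*and (2.8) holds.* $\square$

*Proof.* Every linear variable has the form $\xi(h):=a(h)+a(h)^\dagger$, and

$$e^{bN}\xi(h)e^{-bN}=\xi(h)\cosh b-i\xi(ih)\sinh b .$$

The real part of the square of this operator is at most $(\cosh b)^2\xi(h)^2$. It thus suffices to prove (A.2) for $b=0$.

Diagonalising the real covariance matrix gives $R=\sum_ip_i\xi(e_i)^2$. Here, $0<p_i\leqslant\gamma$, and the $e_i$ are orthonormal for the real part of the inner product. Extend any $d$ of them to a real orthonormal basis of their complex span. This shows that the sum of their $\xi(e_i)^2$ is at most $4N+2d$. Applying this bound under the integral in

$$R=\int_0^\gamma\sum_{i:\,p_i>s}\xi(e_i)^2\,ds$$

gives $R\leqslant4\gamma N+2\sum_ip_i$, as required.

For (2.8), use Lemma A.1 with $H=\frac\theta2R$, $N_1=0$, $N_2=N$, the vacuum vector, and $\tanh b_2(s)=(1-2s)\theta\gamma$. Since $b_2'=-2\theta\gamma(\cosh b_2)^2$, the terms with $N$ cancel. Hence (A.1) holds with $c=\theta\,\mathbf ER/(1-\theta^2\gamma^2)$. $\blacksquare$

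**Lemma A.3.** *Let $\mathcal B$, $G$ and $Y_\pm$ be as in Theorem 4.1. Suppose $R$ is a quadratic cost outside $\mathcal B$ with intensity at most $\gamma<1/\theta$. Let each of finitely many $Y_j$ be a linear variable or a real multiple of $Y_\pm$. Consider a sequence of operators*

$$H_\ell:=G+\frac\theta2R+\theta\sum_jY_j\ell_j\geqslant0,$$

*where each $\ell_j$ is a linear variable outside $\mathcal B$ which commutes with $Y_j$, and $\mathbf E\ell_j^2\to0$. Then*

$$\sum_{k\geqslant0}\frac1{k!}\mathbf EH_\ell^k\longrightarrow\mathbf Ee^G\;\mathbf Ee^{\frac\theta2R}.\qquad\square$$

*Proof.* The operators act on $\mathfrak H_{\mathcal B}\otimes\mathfrak F'$, where $\mathfrak F'$ is the Fock space of the remaining modes and their mirrors. Let $N_1:=N_{\mathcal B}$, and let $N_2$ be the number operator of $\mathfrak F'$. The nominal state is a mixture of finite vectors $\phi\otimes\Omega'$, where $\phi$ is a number state and $\Omega'$ is the vacuum of $\mathfrak F'$.

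With $\varepsilon$ from (4.2), choose $\alpha\in(\theta\gamma,1)$ and $\lambda>1$ such that

$$\lambda(1-\varepsilon)<1-\frac\varepsilon2,\qquad\lambda\theta\gamma<\alpha .$$

Define the weight $\mathcal W$ by $b_1(s):=(\frac12-s)(1-\frac\varepsilon2)$ and $\tanh b_2(s):=(1-2s)\alpha$. Since $G$ commutes with $\mathcal W$, the bounds (4.2) and (A.2) give constants $c_1,c_2>0$ such that

$$\lambda\,\mathrm{Re}\Big(\mathcal W\big(G+\tfrac\theta2R\big)\mathcal W^{-1}\Big)+b_1'N_1+b_2'N_2\leqslant c_1-c_2N. \tag{A.3}$$

For finite vectors $y$, uniformly in $s$,

$$\|\mathcal W^{-1}Y_j\mathcal Wy\|\leqslant c_3\|(N+1)^{1/2}y\|,\qquad\|\mathcal W\ell_j\mathcal W^{-1}y\|\leqslant c_3(\mathbf E\ell_j^2)^{1/2}\|(N+1)^{1/2}y\| .$$

For linear variables, these are the usual bounds on creators and annihilators. For $Y_\pm$, they follow from the block structure and the inequality $Y_\pm^2\leqslant N_{\mathcal B}+c$.

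The contribution of $\lambda\theta\sum_jY_j\ell_j$ to the left-hand side of (A.1) is therefore eventually at most $c_2(N+1)$. By (A.3), Lemma A.1 applies to $\lambda H_\ell$ with a constant independent of $\ell$. Averaging over $\phi$ gives

$$\sum_{k\geqslant0}\frac{\lambda^k}{k!}\mathbf EH_\ell^k\leqslant e^{c_1+c_2}\,\mathbf Ee^{(1-\varepsilon/2)K}<\infty. \tag{A.4}$$

For each fixed $k$, we have $\mathbf EH_\ell^k\to\mathbf E(G+\frac\theta2R)^k$. Indeed, all factors are banded and polynomially bounded with respect to $N$, and every term in the difference contains some $\ell_j$. By (A.4), the nonnegative terms $\frac1{k!}\mathbf EH_\ell^k$ are bounded by a constant multiple of $\lambda^{-k}$. Dominated convergence completes the proof, since $G$ and $R$ are nonnegative, commute, and are independent in the nominal state. $\blacksquare$
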